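# Honest Tests of Many Linear Restrictions under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of $r$ linear restrictions when the regressors may respond to past errors in an arbitrary way. In place of mixing or stationarity, we require the Gram matrix to lie within $\eta$ of a nonrandom matrix in operator norm. We show that the ridge parameter $\theta$ decides whether the desparsified LASSO test of Lim, Min, Tan and Wei (2026) survives feedback. As $\eta\to0$, its size is correct if $\eta\sqrt r/(1+\theta)\to0$, and this condition is sharp. With the original ridge, the size can tend to one once $r\gg n^{1/3}$. Multiplying the ridge by $\sqrt r$ removes the distortion, by a dimension-free Gaussian approximation for martingale quadratic forms. Feedback also causes a loss of power that no test avoids: for $r$ coefficients, the smallest detectable value of $n\|\beta^0\|^2$ is of order $\sqrt r+\eta^2r$. The second term can persist when the errors are i.i.d. standard normal and the feedback rule is known.

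## 1 Introduction

Let the outcomes follow the regression
$$y_t=x_t^\top\beta^0+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
in which $\beta^0\in\mathbb R^p$ has at most $s_0\ge1$ nonzero entries and $p$ may exceed $n$. Given $q\in\mathbb R^r$ and a matrix $R\in\mathbb R^{r\times p}$ of rank $r$ with $m$ nonzero columns, the problem is to test
$$H_0:R\beta^0=q\qquad\text{vs.}\qquad H_1:R\beta^0\ne q.\tag{1.2}$$

Lim, Min, Tan and Wei (2026), henceforth LMTW, use a ridge-regularized quadratic form in the desparsified LASSO. One critical value covers bounded and diverging $r$, up to about $n^{1/2}$. Their theory requires the errors to be independent and centered given the entire design. Their application, however, regresses changes in the federal funds rate on its lagged level and on staff forecasts, so each error enters later regressors.

We ask what such feedback does to a test of many restrictions. Throughout, the regressors are only *predetermined*: for some filtration, $x_t$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal F_t$-measurable, and $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$. We do not model the feedback. We assume *stability at level $\eta$*, meaning that the $r\times r$ Gram matrix relevant to (1.2) is within $\eta$ of a nonrandom, well-conditioned matrix in operator norm. For bounded $r$, feedback is harmless when $\eta\to0$ and leverages vanish (Lai and Wei, 1982).

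### 1.1 Contribution to the Literature

When $r$ grows, the condition $\eta\to0$ splits into three different conditions.

1. **Calibration needs only $\eta\to0$.** Quadratic forms with nonrandom weights keep their weighted chi-square approximation in every dimension (Theorem 3.1). The LMTW test inherits this property once its ridge is multiplied by $\sqrt r$.
2. **Power at the usual rate needs $\eta=O(r^{-1/4})$.** The minimax squared separation is $\sqrt r+\eta^2r$ (Theorem 5.1). For any fixed $\eta>0$, detecting a signal is therefore as hard as estimating it, even under a known feedback rule (Theorem 5.2).
3. **A bounded ridge needs $\eta=o(r^{-1/2})$.** Under entrywise concentration of the kind LMTW use, their test is valid exactly when $r^3\log(np)=o(n)$ (Corollary 4.1).

These results relate to three strands of work. The first concerns many restrictions under strict exogeneity. Anatolyev and Sølvsten (2023) introduce the rescaled critical value that LMTW adapt. Dovì, Kock and Mavroeidis (2024) use a ridge to handle many instruments. In this literature the ridge stabilizes a matrix inverse, whereas here it also controls a feedback bias.

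The second strand concerns time series regressions of growing dimension. The closest work on size is Gupta and Seo (2023). They obtain a normal limit for the Wald statistic, with an additional variance factor, under stability at rate $o(r^{-1/2})$, fourth-order stationarity and cumulant conditions. Mikusheva and Sølvsten (2025) derive and correct the bias of a single least squares contrast under linear feedback. Martingale couplings (Li and Liao, 2020; Cattaneo, Masini and Underwood, 2025) approximate the whole score vector, with errors that grow with its dimension. Our approximation has no dimension factor and needs no model of the dependence.

The third strand concerns adaptively collected data. Lattimore (2023) and Lin et al. (2023) study how adaptivity inflates the error in estimating a few coordinates. We determine its cost for joint testing, where the fixed-design rate is $\sqrt r$ (Baraud, 2002). That cost arises even when the Gram matrix converges to the identity.

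**Table 1: Comparison with Related Results**

| Result | Regressors | Restrictions | Stability required |
|---|---|---|---|
| Lai and Wei (1982) | Predetermined | Bounded | $\eta\to0$ |
| Gupta and Seo (2023) | Predetermined, with dependence conditions | Diverging | $\eta\sqrt r\to0$ |
| LMTW | Strictly exogenous | Bounded or diverging | None, given the design |
| This paper, LMTW ridge | Predetermined | Bounded or diverging | $\eta\sqrt r\to0$ (sharp) |
| This paper, ridge times $\sqrt r$ | Predetermined | Bounded or diverging | $\eta\to0$ |

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{\max}$ for the Frobenius, trace and entrywise maximum norms. Let $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, $\sigma_t^2=\mathbb E_{t-1}\varepsilon_t^2$ and $\mu=\sqrt n(R\beta^0-q)$. The vector $g$ is standard normal and independent of everything else, and $e_j$ is the $j$th unit vector. The standard normal distribution function is $\Phi$. Constants $C$ may change from line to line. Limits are taken along arbitrary sequences of data generating processes (DGPs).

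### 1.3 Structure of the paper

Section 2 describes the test and Section 3 gives the Gaussian approximation. Sections 4 and 5 treat size and power, and Section 6 concludes. The appendices contain all proofs.

## 2 Test Statistic: Construction and Motivation

### 2.1 The Test

Let $X$ be the design matrix and $\hat\Sigma=X^\top X/n$. Let $\hat\beta$ minimize $\|y-X\beta\|^2/n+2\lambda_0\|\beta\|_1$, with residuals $\hat\varepsilon_t$. Let $\hat\gamma_j$ be the LASSO of column $j$ on the other columns with penalty $\lambda_j$, and put $\hat\tau_j^2=\hat\Sigma_{jj}-\hat\Sigma_{j,-j}\hat\gamma_j$. Row $j$ of $\hat\Theta$ equals $1/\hat\tau_j^2$ in position $j$ and $-\hat\gamma_j/\hat\tau_j^2$ elsewhere. The desparsified LASSO of van de Geer et al. (2014) is $\hat b=\hat\beta+\hat\Theta X^\top\hat\varepsilon/n$. Define
$$b=\sqrt n(R\hat b-q),\quad \hat z_t=R\hat\Theta x_t,\quad \hat\xi_t=\frac{\hat z_t\hat\varepsilon_t}{\sqrt n},\quad \hat\Gamma=\frac1n\sum_t\hat z_t\hat z_t^\top,\quad \hat\Omega=\sum_t\hat\xi_t\hat\xi_t^\top.$$
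For nonrandom $\varpi\in(0,1)$ and $L=L_n\ge0$, set
$$\theta=L\times\big(\text{the }\lceil\varpi\operatorname{rank}\hat\Gamma\rceil\text{th largest eigenvalue of }\hat\Gamma\big),\qquad \hat A=(1+\theta)(\hat\Gamma+\theta I)^{-1}.\tag{2.1}$$
Let $c_\alpha(B)$ be the $(1-\alpha)$-quantile of $Y_B=(g^\top Bg-\operatorname{tr}B)/(\sqrt2\|B\|_F)$. The test rejects when
$$\frac{b^\top\hat Ab-\operatorname{tr}(\hat A\hat\Omega)}{\{2\sum_{s\ne t}(\hat\xi_s^\top\hat A\hat\xi_t)^2\}^{1/2}}>c_\alpha(\hat A^{1/2}\hat\Omega\hat A^{1/2}).\tag{2.2}$$
For $L=1$, this is a rearrangement of the LMTW rule $\hat Q(q)>\mathcal C_\alpha$. For $L=0$, it is the unregularized $F$-type test.

### 2.2 The General Idea

Let $A$ be the population version of $\hat A$, and let $S=\sum_t\xi_t$ be the score that $b$ approximates under the null. Estimating $A$ adds
$$\operatorname{tr}\Big\{(\hat A-A)\Big(SS^\top-\sum_t\xi_t\xi_t^\top\Big)\Big\}$$
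to the numerator of (2.2). Under strict exogeneity this term has mean zero given $X$. Under feedback, later regressors can vary less in the direction of the accumulated score, which makes $\hat A$ overweight that direction. The term can then be of order $r\eta/(1+L)$, while the denominator is of order $\sqrt r$. This suggests taking $L=\sqrt r$, provided that feedback leaves the form with weight $A$ undisturbed.

## 3 Strong Approximation of Quadratic Forms

Let $a_t\in\mathbb R^r$ be predictable, and let $\zeta_t$ be adapted with $\mathbb E_{t-1}\zeta_t=0$ and $\mathbb E_{t-1}\zeta_t^2=1$. In this section, $A$ is any nonrandom symmetric matrix and $\mu$ is any nonrandom vector. Put $V=\sum_ta_ta_t^\top$ and
$$U=\Big(\mu+\sum_ta_t\zeta_t\Big)^{\!\top}A\Big(\mu+\sum_ta_t\zeta_t\Big)-\sum_ta_t^\top Aa_t\,\zeta_t^2,\qquad W=(\mu+g)^\top A(\mu+g)-\operatorname{tr}A.$$

**Theorem 3.1.**

*(a) If $V\preceq I$ almost surely, then $\mathbb EU=\mathbb EW$ and $\operatorname{Var}U\le\operatorname{Var}W$.*

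*(b) If $\mathbb E_{t-1}|\zeta_t|^3\le\bar c$ for all $t$, then for all $\eta,h\in(0,1]$,*
$$\sup_y|\mathbb P(U\le y)-\mathbb P(W\le y)|\le C(\eta^{1/5}+h^{1/15})+\mathbb P\Big(\|V-I\|>\eta\ \text{ or }\ \max_t\|a_t\|^2>h\Big),$$
*where $C$ depends only on $\bar c$.*

**Remark 3.1.** The bound is free of $r$, $n$, $A$ and $\mu$. It constrains only the terminal matrix $V$, and leverages need not be balanced. For $A=I$, $\mu=0$ and $r\to\infty$, it gives $U/\sqrt{2r}\rightsquigarrow N(0,1)$ whenever $\|V-I\|$ and $\max_t\|a_t\|$ vanish in probability. Under these conditions, the additional variance factor that Gupta and Seo (2023) allow for equals one.

## 4 Asymptotic Theory

### 4.1 General Conditions

**Assumption 1.** The regressors are predetermined, $\sigma_t^2\ge\underline c>0$ and $\mathbb E_{t-1}\varepsilon_t^4\le\bar c$.

**Assumption 2.** There are predictable $z_t\in\mathbb R^r$, nonrandom symmetric $\Gamma,\Omega$ with eigenvalues in $[\underline c,\bar c]$, and $\eta\to0$ such that, with $\xi_t=z_t\varepsilon_t/\sqrt n$ and $S=\sum_t\xi_t$:

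1. $\|\hat\Gamma-\Gamma\|=O_P(\eta)$ and $\|n^{-1}\sum_t\sigma_t^2z_tz_t^\top-\Omega\|=o_P(1)$;
2. $\max_t\|z_t\|^2/n=o_P(1)$;
3. $\|b-\mu-S\|=o_P(1)$ and $\sum_t\|\hat\xi_t-\xi_t\|^2=o_P(1)$.

Define $A$ by (2.1) with $\Gamma$ in place of $\hat\Gamma$. Let $G\sim N(0,\Omega)$, and let $k_\alpha$ be the $(1-\alpha)$-quantile of $G^\top AG$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and suppose*
$$\eta\sqrt r/(1+L)\to0.\tag{4.1}$$
*Under the null, the rejection probability of (2.2) tends to $\alpha$. More generally, if $\|\mu\|^2=O(r)$, it equals $\mathbb P\{(\mu+G)^\top A(\mu+G)>k_\alpha\}+o(1)$.*

**Remark 4.1.** Condition (4.1) holds automatically for $L=\sqrt r$. The eigenvalues of $A$ are bounded away from zero and infinity uniformly in $L$. The larger ridge therefore changes the local power function but preserves its scale $\|\mu\|^2\asymp\sqrt r$.

### 4.2 Sparse High-Dimensional Designs

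LMTW use independence both to condition on $X$ and to obtain entrywise concentration. We keep only the concentration. Let $\ell=\log(np)$ and $\lambda=\sqrt{\ell/n}$.

**Assumption 3.**

1. $RR^\top=I$. The nonrandom symmetric matrices $\Sigma$ and $\Sigma_\sigma$ have eigenvalues in $[\underline c,\bar c]$. The rows of $\Theta=\Sigma^{-1}$ have a bounded number of nonzero entries.
2. With probability approaching one, each of $\|\hat\Sigma-\Sigma\|_{\max}$, $\|n^{-1}\sum_t\sigma_t^2x_tx_t^\top-\Sigma_\sigma\|_{\max}$ and $\|X^\top\varepsilon/n\|_\infty$ is at most $\bar c\lambda$. Also $\|X\|_{\max}=O_P(\ell^{1/\nu})$ for some $\nu\in(0,2]$.
3. $\max\{m^2\ell,\ ms_0^2\ell^2,\ m\ell^{4/\nu}\}=o(n)$.
4. All penalties lie in $[C_0\lambda,C_1\lambda]$, with $C_0$ a sufficiently large constant.

The rates in part 3 are among those that LMTW impose.

**Proposition 4.1.** *Assumptions 1 and 3 imply Assumption 2 with $z_t=R\Theta x_t$ and $\eta=m\lambda$.*

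### 4.3 Sharpness

**Theorem 4.2.** *Let $n$ and $r$ be even, with $p\ge m=r\to\infty$, and let parts 3 and 4 of Assumption 3 hold. Suppose $\sqrt{r\log r/n}\ll\eta\le r\lambda$. There is a null DGP with i.i.d. $N(0,1)$ errors and regressors in $\{-1,1\}^p$ that satisfies Assumptions 1–3, with this $\eta$, and has the following property. If $\eta\sqrt r/(1+L)\to\kappa\in[0,\infty]$, then*
$$\mathbb P(\text{reject})\to\Phi\Big(\frac{\kappa}{2\sqrt2\,\pi}-\Phi^{-1}(1-\alpha)\Big).$$

Taking $\eta=r\lambda$ in the last three results, and passing to subsequences, gives the following.

**Corollary 4.1.** *Consider the null DGPs satisfying Assumptions 1 and 3 with $m=r$, $\underline c\le1$, $\bar c\ge4$, and $n,r$ even. For $L=1$, the rejection probability tends to $\alpha$ along every such sequence if and only if $r^3\log(np)=o(n)$. For $L=\sqrt r$, it does so with no further condition.*

## 5 Power Analysis

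We now ask what feedback costs the best possible test. To separate this cost from that of nuisance estimation, take $p=r$, $R=I$ and $q=0$, with no sparsity restriction. Thus $\mu=\sqrt n\beta^0$. The lower bounds carry over to any larger model containing this one.

### 5.1 Unknown Feedback

Let $\mathcal P(\eta,h)$ consist of all DGPs (1.1) with predetermined regressors such that, almost surely,
$$1\le\sigma_t^2\le2,\qquad\|\hat\Sigma-I\|\le\eta,\qquad\max_t\|x_t\|^2/n\le h.$$
Fix $0<\alpha<\gamma<1$. Let $\rho_*$ be the infimum of those $\rho$ for which some test has level $\alpha$ on $\mathcal P(\eta,h)$ and power at least $\gamma$ at every member with $\|\mu\|\ge\rho$.

**Theorem 5.1.** *For all $r\ge1$, $\eta,h\in(0,1/4]$ and $n\ge4r/h$,*
$$\rho_*^2\asymp\sqrt r+\eta^2r,$$
*with constants depending only on $\alpha$ and $\gamma$. The rate is attained by rejecting when*
$$T:=\frac1n\sum_{s\ne t}x_s^\top x_t\,y_sy_t>\sqrt{13r/\alpha}.$$

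**Remark 5.1.** The statistic $T$ is familiar from independent designs (Ingster, Tsybakov and Verzelen, 2010). It is the numerator of (2.2) with $\hat\beta=0$, $\hat\Theta=I$ and $L=\infty$. The test does not use $\eta$.

**Remark 5.2.** The Gram matrix of an independent Gaussian design fluctuates at level $\eta\asymp\sqrt{r/n}$. At that level, the detection boundary under feedback is $\|\beta^0\|^2\asymp\sqrt r/n+r^2/n^2$. The usual rate thus survives exactly when $r=O(n^{2/3})$. There is no conflict with Section 4.2, since Assumption 3 with $s_0=r$ forces $\eta=o(r^{-1/2})$.

The lower bound measures the coefficients one at a time. Each regressor is tilted slightly toward the coefficients already measured, by the amount that cancels the predictable part of the current signal. The outcomes are then filtering innovations, which are legitimate errors under the null. All errors in this construction are independent and Gaussian.

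### 5.2 Known Feedback

The tilt just described depends on $\beta^0$, as the dynamics of observational data may. In a sequential experiment, by contrast, the rule is known and sees only past outcomes. Such a rule can cause the same loss.

**Theorem 5.2.** *Let $r\to\infty$, $n\ge r^4$, $r^{-1/4}\log^4r\le\eta\le1/4$ and $\rho=o(\eta\sqrt r)$. For large $r$, there is a nonrandom rule $x_t=\phi_t(y_1,\dots,y_{t-1})$ with the following properties.*

1. *For every outcome sequence, $\|\hat\Sigma-I\|\le\eta$ and $\max_t\|x_t\|^2\le Cr$.*
2. *With i.i.d. $N(0,1)$ errors, every test, including one that depends on the rule, satisfies*
$$\inf_{\|\mu\|\ge\rho}\mathbb P_\mu(\text{reject})\le\mathbb P_0(\text{reject})+o(1).$$

**Remark 5.3.** The rule must learn earlier coefficients without producing evidence that they are nonzero. We draw each block of coefficients from a code whose rate is just above channel capacity. The data then resemble noise until the block is nearly finished, and a few further observations identify it.

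## 6 Conclusion

Feedback affects size and power through different channels. Under stability, the size distortion comes from the estimated weight matrix, and a ridge of order $\sqrt r$ removes it. The power loss is a property of the testing problem and begins at $\eta\asymp r^{-1/4}$.

Our thresholds are worst-case statements, and the processes attaining them are nonstationary. Particular stationary models may permit more restrictions. We have not determined the minimax rate for dense alternatives in the presence of a high-dimensional nuisance parameter.

## A Proofs for Sections 3 and 4

We use three published results.

- **Anti-concentration** (Carbery and Wright, 2001). A nonconstant quadratic polynomial $W$ in Gaussian variables satisfies $\sup_y\mathbb P\{|W-y|\le\delta(\operatorname{Var}W)^{1/2}\}\le C\sqrt\delta$.
- **Domination** (Lenglart, 1977). A sum of nonnegative adapted terms is $O_P(c_n)$, or $o_P(c_n)$, whenever the sum of their conditional means is. The same holds for the squared norm of a sum of martingale differences, with the sum of their conditional second moments.
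- **Matrix Bernstein inequality** (Tropp, 2012). For $n$ independent $z_t\in\mathbb R^r$ with $\|z_t\|^2\le r$, $\|\mathbb Ez_tz_t^\top\|\le2$ and $1\le r\log r\le n$, we have $\|n^{-1}\sum_t(z_tz_t^\top-\mathbb Ez_tz_t^\top)\|=O_P(\sqrt{r\log r/n})$.

### A.1 Proof of Theorem 3.1

We use Lindeberg's method, filling in the unused variance with a Gaussian as in Bolthausen (1982).

*Step 1: Interpolation.* Suppose $V\preceq\omega I$ almost surely, where $\omega\in[1,2]$. Let $S_t=\mu+\sum_{s\le t}a_s\zeta_s$, and let $U_t$ be $U$ computed from the first $t$ terms. Then $U_t-U_{t-1}=2\zeta_ta_t^\top AS_{t-1}$, so $U_t$ is a square-integrable martingale. Define
$$D_t=\omega I-\sum_{s\le t}a_sa_s^\top,\qquad G_t=D_t^{1/2}g,\qquad H_t=U_t+2S_t^\top AG_t+G_t^\top AG_t-\operatorname{tr}(AD_t).$$
The matrix $D_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the vector $G_{t-1}$ has the law of $G_t+a_tg_0$, where $g_0$ is an independent $N(0,1)$ variable. Put
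$$J_t=U_{t-1}+2S_{t-1}^\top AG_t+G_t^\top AG_t-\operatorname{tr}(AD_t),\qquad l_t=2a_t^\top A(S_{t-1}+G_t),\qquad k_t=a_t^\top Aa_t.$$
Expanding the quadratic forms gives
$$H_t=J_t+l_t\zeta_t,\qquad H_{t-1}\overset d=J_t+l_tg_0+k_t(g_0^2-1).\tag{A.1}$$
The triple $(J_t,l_t,k_t)$ is determined by $\mathcal F_{t-1}$ and $g$. Hence $\mathbb EH_t=\mathbb EH_{t-1}$ and $\mathbb EH_t^2=\mathbb EH_{t-1}^2-2\mathbb Ek_t^2$. Since $U=\mathbb E[H_n\mid\mathcal F_n]$, we obtain $\mathbb EU=\mathbb EH_0$ and
$$\operatorname{Var}U\le\operatorname{Var}H_0=2\omega^2\|A\|_F^2+4\omega\|A\mu\|^2.\tag{A.2}$$
For $\omega=1$ we have $H_0=W$, which proves (a).

*Step 2: Stopping.* For (b), we may assume $A\neq0$ and scale so that $\|A\|_F^2+\|A\mu\|^2=1$. Let $p_0$ be the probability on the right side of the bound, and fix $\delta\in(0,1]$. Replace $a_t$ by zero from the first date at which
$$\sum_{s\le t}a_sa_s^\top\not\preceq(1+\eta)I,\qquad\text{or}\qquad\|a_t\|^2>h,\qquad\text{or}\qquad\|AS_{t-1}\|>\delta^{-1/4}.$$
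The modified sequence is predictable, and Step 1 applies to it with $\omega=1+\eta$. It satisfies $\mathbb E\|AS_n\|^2\le2$, so the third rule causes a stop with probability at most $2\sqrt\delta$. Outside an event $\mathcal B\in\mathcal F_n$ of probability at most $p_0+2\sqrt\delta$, nothing is modified and $0\preceq D_n\preceq2\eta I$. From now on we use the modified sequence.

*Step 3: Summing the replacement errors.* By (A.2), $4\sum_t\mathbb E(a_t^\top AS_{t-1})^2=\operatorname{Var}U\le8$. By Step 2, $|a_t^\top AS_{t-1}|\le\sqrt h\,\delta^{-1/4}$. Given $\mathcal F_{t-1}$, the variable $a_t^\top AG_t$ is centered normal with variance at most $2\|Aa_t\|^2$. Moreover, $\|Aa_t\|^2\le h$ and $\sum_t\|Aa_t\|^2\le2$. Therefore
$$\sum_t\mathbb E|l_t|^3\le C\sqrt h\,\delta^{-1/4},\qquad\sum_tk_t^2\le2h,\qquad|k_t|\le h.$$
Take a smooth $f$ with $1_{(-\infty,y]}\le f\le1_{(-\infty,y+\delta]}$ and $\|f^{(i)}\|_\infty\le C\delta^{-i}$ for $i\le3$. Expand $f$ around $J_t$ in both expressions of (A.1). The first moments agree and the second moments differ by $2k_t^2$. Thus
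$$|\mathbb Ef(H_n)-\mathbb Ef(H_0)|\le C\sum_t\mathbb E\{\delta^{-2}k_t^2+\delta^{-3}(|l_t|^3+|k_t|^3)\}\le C\sqrt h\,\delta^{-13/4}.$$

*Step 4: The endpoints.* Outside $\mathcal B$,
$$\mathbb E[(H_n-U)^2\mid\mathcal F_n]=4S_n^\top AD_nAS_n+2\operatorname{tr}\{(AD_n)^2\}\le8\eta\|AS_n\|^2+8\eta^2.$$
Also $\mathbb E(H_0-W)^2\le C\eta^2$ and $\operatorname{Var}W\ge2$. By Chebyshev's inequality, Step 3 and anti-concentration, the Kolmogorov distance in (b) is at most
$$p_0+C\big(\sqrt\delta+\eta\delta^{-2}+\sqrt h\,\delta^{-13/4}\big).$$
Choose $\delta=\max(\eta^{2/5},h^{2/15})$. ∎

### A.2 Proof of Theorem 4.1

*Step 1: The weight.* With probability approaching one, $\hat\Gamma$ has rank $r$ and $1+\theta\asymp1+L$. By Weyl's inequality, $\theta$ is then within $L\|\hat\Gamma-\Gamma\|$ of its population value. We have $\hat A^{-1}=I+(\hat\Gamma-I)/(1+\theta)$, and the eigenvalues of $A^{-1}$ lie between $\min(1,\underline c)$ and $\max(1,\bar c)$. It follows that
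$$\|\hat A-A\|=O_P\{\eta/(1+L)\}.\tag{A.3}$$

*Step 2: The denominator.* Let $\tilde\Omega=\sum_t\xi_t\xi_t^\top$. Assumptions 1 and 2 give $\sum_t\mathbb E_{t-1}\|\xi_t\|^2=O_P(r)$ and
$$\sum_t\mathbb E_{t-1}\|\xi_t\|^4\le C\max_t\frac{\|z_t\|^2}{n}\sum_t\mathbb E_{t-1}\|\xi_t\|^2=o_P(r).$$
By domination, $\|S\|^2$ and $\operatorname{tr}\tilde\Omega$ are $O_P(r)$, while $\sum_t\|\xi_t\|^4$ and $\|\tilde\Omega-\sum_t\mathbb E_{t-1}\xi_t\xi_t^\top\|_F^2$ are $o_P(r)$. The Cauchy–Schwarz inequality gives
$$\|\hat\Omega-\tilde\Omega\|_*\le\sum_t\|\hat\xi_t-\xi_t\|(\|\hat\xi_t\|+\|\xi_t\|)=o_P(\sqrt r).\tag{A.4}$$
Consequently $\|\hat\Omega-\Omega\|_F=o_P(\sqrt r)$. Assumption 2.3 also gives $\sum_t\|\hat\xi_t\|^4=o_P(r)$.

Put $\hat B=\hat A^{1/2}\hat\Omega\hat A^{1/2}$ and $B=A^{1/2}\Omega A^{1/2}$. Then $\|\hat B-B\|_F=o_P(\sqrt r)$ and $\|B\|_F\asymp\sqrt r$. The squared denominator of (2.2) is
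$$2\|\hat B\|_F^2-2\sum_t(\hat\xi_t^\top\hat A\hat\xi_t)^2=2\|B\|_F^2\{1+o_P(1)\}.$$

*Step 3: The critical value.* Given the data, the mean square of $Y_{\hat B}-Y_B$ is
$$\big\|\hat B/\|\hat B\|_F-B/\|B\|_F\big\|_F^2=o_P(1).$$
Every subsequence has a further subsequence along which the ordered eigenvalues of $B/\|B\|_F$ converge. Along it, $Y_B$ converges in law to some $w_0g_0+\sum_{j\ge1}w_j(g_j^2-1)$ of variance one. This limit has an interval as its support, so its quantiles are unique. The conditional law of $Y_{\hat B}$ has the same limit in probability. Hence $c_\alpha(\hat B)=c_\alpha(B)+o_P(1)$, with $c_\alpha(B)=O(1)$.

*Step 4: The numerator.* Let $\Psi=(\mu+S)(\mu+S)^\top-\tilde\Omega$, so that $\|\Psi\|_*=O_P(r)$. By (A.4) and Assumption 2.3, $\|bb^\top-\hat\Omega-\Psi\|_*=o_P(\sqrt r)$. The rejection event is therefore
$$\operatorname{tr}(A\Psi)+\operatorname{tr}\{(\hat A-A)\Psi\}>k_\alpha-\operatorname{tr}(A\Omega)+o_P(\sqrt r).\tag{A.5}$$
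Condition (4.1) has not yet been used. Together with (A.3), it makes the second term on the left $o_P(\sqrt r)$.

Apply Theorem 3.1(b) with $a_t=\sigma_t\Omega^{-1/2}z_t/\sqrt n$, $\zeta_t=\varepsilon_t/\sigma_t$, weight $\Omega^{1/2}A\Omega^{1/2}$ and shift $\Omega^{-1/2}\mu$. The Kolmogorov distance between $\operatorname{tr}(A\Psi)$ and $(\mu+G)^\top A(\mu+G)-\operatorname{tr}(A\Omega)$ tends to zero. The latter has variance at least $2\|B\|_F^2\asymp r$, so anti-concentration absorbs the $o_P(\sqrt r)$ terms. ∎

### A.3 Proof of Proposition 4.1

We use the deterministic LASSO bound (LMTW, Lemmas B.1 and C.4). Suppose that the target is $s$-sparse, the restricted eigenvalue is bounded below, and the penalty is of order $\lambda$ and at least twice the sup norm of the score. Then the $\ell_1$ error is $O(s\lambda)$ and the mean squared prediction error is $O(s\lambda^2)$.

The restricted eigenvalue condition holds because $u^\top\hat\Sigma u\ge\underline c\|u\|^2-\bar c\lambda\|u\|_1^2$ and $s_0\lambda\to0$. Also $\max_j\|\Theta e_j\|_1=O(1)$. The $j$th nodewise score is a subvector of $(\hat\Sigma-\Sigma)\Theta e_j/\Theta_{jj}$, so it is $O(\lambda)$ uniformly in $j$. Using the formula for $\hat\tau_j^2$, we obtain
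$$\|\hat\beta-\beta^0\|_1=O_P(s_0\lambda),\qquad\frac{\|X(\hat\beta-\beta^0)\|^2}{n}=O_P(s_0\lambda^2),\qquad\max_j\|(\hat\Theta-\Theta)^\top e_j\|_1=O_P(\lambda).$$
Hence $\|\hat\Theta\hat\Sigma-I\|_{\max}$ and $\|\hat\Theta\hat\Sigma\hat\Theta^\top-\Theta\|_{\max}$ are $O_P(\lambda)$.

For any matrix $M$ and vector $u$, we have $\|RMR^\top\|\le m\|M\|_{\max}$ and $\|Ru\|\le\sqrt m\|u\|_\infty$. The first inequality gives Assumption 2.1 with $\Gamma=R\Theta R^\top$ and $\Omega=R\Theta\Sigma_\sigma\Theta R^\top$. The second gives $\max_t\|z_t\|^2=O_P(m\ell^{2/\nu})=o_P(n)$, which is Assumption 2.2. Next,
$$b-\mu-S=R(\hat\Theta-\Theta)X^\top\varepsilon/\sqrt n-\sqrt n\,R(\hat\Theta\hat\Sigma-I)(\hat\beta-\beta^0)$$
has norm $O_P(\sqrt m\,s_0\ell/\sqrt n)=o_P(1)$. Finally,
$$\sum_t\|\hat\xi_t-\xi_t\|^2\le\frac2n\max_t\|\hat z_t\|^2\|X(\hat\beta-\beta^0)\|^2+\frac2n\max_t\|\hat z_t-z_t\|^2\|\varepsilon\|^2=O_P\Big(\frac{ms_0\ell^{1+2/\nu}}n\Big).$$
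The last numerator is the geometric mean of $ms_0^2\ell^2$ and $m\ell^{4/\nu}$, so it is $o(n)$. ∎

### A.4 Proof of Theorem 4.2

*Step 1: The process.* Take $\beta^0=0$, $q=0$ and $R=[I_r,0]$. The first $r$ coordinates of $x_t$ form $z_t$, and the others are independent random signs. For $t\le n/2$, let the $z_t$ be independent and uniform on $\{-1,1\}^r$. Put $S'=n^{-1/2}\sum_{t\le n/2}z_t\varepsilon_t$ and $v=\operatorname{sign}(S')$.

For $t>n/2$, let $z_t=\operatorname{diag}(v)w_t$, where the $w_t$ are i.i.d. and independent of everything else. With probability $\eta$, $w_t$ is uniform on the sign vectors summing to zero. Otherwise it is uniform on $\{-1,1\}^r$. Given the first half of the sample, $z_t$ has second moment matrix $I-\eta(vv^\top-I)/(r-1)$.

*Step 2: The estimators.* Each entry of $X^\top\varepsilon/n$ is $N(0,1/n)$. Also $\eta/\{2(r-1)\}<\lambda$. By the Azuma–Hoeffding inequality and a union bound, $\|\hat\Sigma-I\|_{\max}$ and $\|X^\top\varepsilon/n\|_\infty$ are below $4\lambda$ with probability approaching one. Thus Assumption 3 holds with $\Sigma=\Sigma_\sigma=I$. On the same event every LASSO fit is zero, so $\hat\Theta=I$, $b=S$ and $\hat\xi_t=\xi_t$.

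Apply the matrix Bernstein inequality to the first half of the sample, and conditionally to the second half. In operator norm,
$$\hat\Gamma-I=-\eta\Big\{\frac{vv^\top}{2r}+o_P(1)\Big\},\qquad\text{and hence}\qquad\hat A-I=\frac\eta{1+L}\Big\{\frac{vv^\top}{2r}+o_P(1)\Big\}.$$
In particular, Assumption 2 holds with $\Gamma=\Omega=A=I$.

*Step 3: The bias.* Given the first-half regressors, $S'$ is Gaussian with variances $1/2$ and correlations that are uniformly $o_P(1)$. Chebyshev's inequality gives $v^\top S'/r=\|S'\|_1/r\to\pi^{-1/2}$ in probability. Moreover, $v^\top(S-S')=O_P(\sqrt r)$ and $v^\top\tilde\Omega v\le r\|\tilde\Omega\|_F=O_P(r^{3/2})$. Thus $v^\top\Psi v/r^2\to1/\pi$. Since $\|\Psi\|_*=O_P(r)$,
$$\operatorname{tr}\{(\hat A-I)\Psi\}=\frac{\eta r}{1+L}\Big\{\frac1{2\pi}+o_P(1)\Big\}.$$
Divide (A.5) by $\sqrt{2r}$. Its first term converges to $N(0,1)$ by Theorem 3.1, its second term converges to $\kappa/(2\sqrt2\,\pi)$, and its right side converges to $\Phi^{-1}(1-\alpha)$. ∎

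## B Proofs for Section 5

Write $a_t=x_t/\sqrt n$, so that $y_t=a_t^\top\mu+\varepsilon_t$ and $\hat\Sigma=\sum_ta_ta_t^\top$. Dates left unused by a construction have $x_t=0$ and independent $N(0,1)$ outcomes. Bounding the operator norm of a perturbation by its Frobenius norm gives
$$\sum_ta_t^0a_t^{0\top}=I,\quad\sum_t\|a_t-a_t^0\|^2\le\delta^2\quad\Longrightarrow\quad\Big\|\sum_ta_ta_t^\top-I\Big\|\le2\delta+\delta^2.\tag{B.1}$$

### B.1 Proof of Theorem 5.1

**Part I (Upper bound).** With $S=\sum_ta_t\varepsilon_t$ and $U=\sum_{s\ne t}a_s^\top a_t\varepsilon_s\varepsilon_t$,
$$T=U+\Big\{\|\hat\Sigma\mu\|^2-\sum_t\|a_t\|^2(a_t^\top\mu)^2\Big\}+2\sum_t(1-\|a_t\|^2)(a_t^\top\mu)\varepsilon_t+2\mu^\top(\hat\Sigma-I)S.$$
Since $\sum_t\sigma_t^2a_ta_t^\top\preceq\frac52I$, Theorem 3.1(a) gives $\mathbb EU^2\le13r$. The test therefore has level $\alpha$.

The term in braces is at least $(1-\eta-h)\mu^\top\hat\Sigma\mu\ge\frac38\|\mu\|^2$. The next term is a martingale with $L^2$ norm at most $C\|\mu\|$. The last has $L^2$ norm at most $C\eta\sqrt r\|\mu\|$. By Chebyshev's inequality, the power is at least $\gamma$ once $\|\mu\|^2\ge C_{\alpha,\gamma}(\sqrt r+\eta^2r)$.

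**Part II (Lower bound).** Form $r$ consecutive groups of $N=\lfloor n/r\rfloor\ge2/h$ dates. The fixed design $a_t^0=e_j/\sqrt N$ in group $j$ is equivalent to observing $\mu+g$. The squared separation rate in that model is of order $\sqrt r$ (Baraud, 2002). It remains to prove $\rho_*^2\gtrsim\eta^2r$, and we may assume that $r$ exceeds any given constant.

*Step 1: The alternatives.* Let $\tau=c\eta$ for a small constant $c$, and let $\tau_j^2=\tau^2j/r$. Set $\mu_1=\tau_1$. Draw $\mu_j\sim N(0,\tau_j^2)$ for $j\ge2$, independently of each other and of i.i.d. $N(0,1)$ errors. By Chebyshev's inequality, $\|\mu\|^2\ge\tau^2r/4$ with probability at least $1-32/r$.

For $t$ in group $j$, let $\tilde y_t=\mu_j/\sqrt N+\varepsilon_t$. Let $\bar\mu_t$ be the posterior mean of $\mu_j$ given the earlier $\tilde y_s$ in that group. Put $u_j=(\mu_1,\dots,\mu_{j-1},0,\dots,0)^\top$. Use $a_t^0$ in group 1, and in group $j\ge2$ use
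$$a_t=\frac1{\sqrt N}\Big(e_j-\bar\mu_t\frac{u_j}{\|u_j\|^2}\Big),\qquad\text{so that}\qquad y_t=\tilde y_t-\frac{\bar\mu_t}{\sqrt N}.\tag{B.2}$$
Define
$$Z=\sum_{j\ge2}\ \max_{t\in\text{group }j}\frac{\bar\mu_t^2}{\|u_j\|^2}.$$
Revert permanently to $a_t^0$ at the first date at which the running value of $Z$ would exceed $\eta^2/9$. This rule is predictable. It ensures $\|a_t\|^2\le2/N\le h$ and, by (B.1), $\|\hat\Sigma-I\|\le\eta$. For each fixed $\mu$, the resulting DGP belongs to $\mathcal P(\eta,h)$.

*Step 2: Reversion is unlikely.* Within group $j$, $\bar\mu_t$ is a centered martingale with variance at most $\tau_j^4$, and it is independent of $u_j$. Doob's inequality gives $\mathbb E\max_t\bar\mu_t^2\le4\tau^4j^2/r^2$.

We also have $\mathbb E\|u_j\|^{-2}\le Cr/(\tau^2j^2)$. For $j\le10$, this follows from $\|u_j\|^2\ge\tau^2/r$. For larger $j$, the coordinates in $[j/2,j)$ give $\|u_j\|^2\ge\tau^2j\chi_k^2/(2r)$ with $k=\lfloor j/2\rfloor$, and $\mathbb E(1/\chi_k^2)=1/(k-2)$. Hence $\mathbb EZ\le C\tau^2$, and reversion has probability at most $Cc^2$.

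*Step 3: The null.* On the same probability space, keep the regressors and define outcomes $y_t^0=\tilde y_t-\bar\mu_t/\sqrt N$ in every group. For $t$ in group $j$, let $\mathcal G_{t-1}$ be generated by $\tilde y_1,\dots,\tilde y_{t-1}$ and $\mu_1,\dots,\mu_{j-1}$. Then $a_t$ is $\mathcal G_{t-1}$-measurable and $y_t^0$ is $\mathcal G_t$-measurable. Given $\mathcal G_{t-1}$, $y_t^0$ is centered normal with a nonrandom variance in $[1,1+\tau^2/N]$. Thus $(x_t,y_t^0)$ is a member of $\mathcal P(\eta,h)$ with $\beta^0=0$.

*Step 4: Comparison.* Unless reversion occurs, (B.2) gives $y_t=y_t^0$ outside group 1. The outcomes in group 1 are independent of the remaining data, and their two Gaussian laws differ by a shift of length $\tau_1\le c$. The prior mixture of the alternatives is therefore within $Cc^2+c$ of this null in total variation.

The minimum power of a level-$\alpha$ test over $\|\mu\|^2\ge c^2\eta^2r/4$ is consequently at most $(\alpha+Cc^2+c)/(1-32/r)$. This is below $\gamma$ for small $c$ and large $r$. ∎

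### B.2 Proof of Theorem 5.2

*Step 1: Blocks.* Enlarging $\rho$ if necessary, write $\rho=c\eta\sqrt r$ with $1/\log r\le c\to0$. Let $K$ be the least integer with $2^{-K}\rho\le r^{1/4}/\log r$, and put $\rho_k=2^{k-K}\rho$ for $0\le k\le K$. Then $K=O(\log r)$. For large $r$, the coordinates can be split into blocks of sizes $d_k\ge r/\{2(K-k+1)^2\}$. With $\delta=\eta/\log^2r$,
$$\sum_k\frac{\rho_k^2}{d_k}=O(c^2\eta^2),\qquad\frac{\rho_0^4}{d_0}\to0,\qquad\delta\rho_0\ge\tfrac12\log r.\tag{B.3}$$

*Step 2: Codebooks.* We use the soft-covering argument of Han and Verdú (1993) and Hayashi (2006). Draw $M_k=\lceil e^{(1+\delta)\rho_k^2/2}\rceil$ independent uniform codewords from $\{\pm\rho_k/\sqrt{d_k}\}^{d_k}$. Let $\Delta_k$ be the Kullback–Leibler divergence of $u+g$ from $g$, where $u$ is uniform on this codebook.

Put $\Lambda_u(y)=\exp(u^\top y-\rho_k^2/2)$, and let $\bar\Lambda$ be its average over the whole cube. Let $Y=u_1+g$, where $u_1$ is the first codeword. Jensen's inequality over the other codewords gives
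$$\mathbb E\Delta_k\le\mathbb E\log\Big\{\frac{\Lambda_{u_1}(Y)}{M_k}+\bar\Lambda(Y)\Big\}\le\mathbb E\log\Big\{1+\frac{\Lambda_{u_1}(Y)}{M_k}\Big\}+\mathbb E\{\log\bar\Lambda(Y)\}_+.$$
Apply $\log(1+x)\le x^s/s$ with $s=\delta/2$. The first term is then at most $(2/\delta)e^{-\delta^2\rho_k^2/8}$, which is at most $1/r$ for large $r$.

Since $-x\log x\le1-x$, the second term is at most the sum of the divergence and the total variation distance of $Y$ from $g$. That divergence is at most
$$\log\mathbb E\bar\Lambda(g)^2=d_k\log\cosh(\rho_k^2/d_k)\le\rho_k^4/(2d_k).$$
By the inequalities of Pinsker and Markov, $\Delta_k\le\rho_k^4/d_k+\rho_k^2/\sqrt{d_k}+2/r$ with probability at least $1/2$.

By Hoeffding's inequality, some pair of codewords has $|u^\top u'|>\rho_k^2/2$ with probability at most $M_k^2e^{-d_k/8}$. This tends to zero uniformly in $k$. Fix codebooks that satisfy the bound on $\Delta_k$ and contain no such pair. By (B.3),
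$$\Delta_0\to0,\qquad\sum_k\frac{\Delta_k+2}{\rho_k^2}=o(\eta^2).\tag{B.4}$$
Under the prior, the blocks $\mu^{(k)}$ are independent and uniform on their codebooks. In particular, $\|\mu\|\ge\rho$.

*Step 3: An ideal experiment.* Let $N=\lfloor n/(2r)\rfloor$. The blocks are observed in order. Block $k$ has $N$ rounds in Phase I, followed by $\lceil\eta N/4\rceil$ rounds in Phase II. Each round produces $d_k$ outcomes, equal to $w/\sqrt N$ plus fresh standard normal noise.

To define $w$, let $\bar\mu$ be the posterior mean of $\mu^{(k)}$ given the earlier rounds of its block. Let $\Pi$ project onto the orthogonal complement of $\bar\mu$. Set
$$w=\begin{cases}\mu^{(0)}&\text{in Phase I of block }0,\\ \mu^{(k)}-\bar\mu&\text{in Phase I of block }k\ge1,\\ \Pi\mu^{(k)}&\text{in Phase II.}\end{cases}$$
In the last two cases, $w$ has posterior mean zero and $\|w\|\le2\rho$. Let $w'$ be an independent posterior copy. The conditional divergence of such a round from pure noise is at most its $\chi^2$ divergence,
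$$\mathbb E\exp(w^\top w'/N)-1\le16\rho^4/N^2.\tag{B.5}$$
These bounds sum to $O(K\rho^4/N)=o(1)$. Phase I of block 0 contributes $\Delta_0$, by sufficiency. By the chain rule and Pinsker's inequality, the ideal outcomes are within $o(1)$ of $N(0,I_n)$ in total variation.

*Step 4: Size of the posterior mean.* After adding back the known shifts, Phase I consists of $N$ noisy observations of $\mu^{(k)}/\sqrt N$. Their divergence from pure noise is $\Delta_k$. Any law with mean $v$ has divergence at least $\|v\|^2/2$ from $N(0,I)$. The chain rule thus gives
$$\frac1N\sum_{\text{Phase I}}\mathbb E\|\bar\mu\|^2\le2\Delta_k.\tag{B.6}$$

*Step 5: Decoding.* Mutual information equals the mean divergence of the conditional law from a reference law, minus the divergence of the marginal law from it. Taking pure noise as the reference shows that Phase I carries information $\rho_k^2/2-\Delta_k$ about $\mu^{(k)}$. By (B.5), each round of Phase II adds at least $\mathbb E\|\Pi\mu^{(k)}\|^2/(2N)-16\rho^4/N^2$.

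The total information cannot exceed $\log M_k\le(1+\delta)\rho_k^2/2+1$. Some nonrandom round of Phase II therefore satisfies
$$\mathbb E\|\Pi\mu^{(k)}\|^2\le\frac8\eta\Big(\frac{\delta\rho_k^2}2+\Delta_k+2\Big).$$
Let $\hat\mu^{(k)}$ be a codeword minimizing $\|\Pi u\|$ in that round. If $\|\Pi\mu^{(k)}\|<\rho_k/2$, the lines through $\mu^{(k)}$ and $\hat\mu^{(k)}$ each make an angle below $30^\circ$ with the line through $\bar\mu$. Then $|\hat\mu^{(k)\top}\mu^{(k)}|>\rho_k^2/2$, so the two codewords coincide. By Markov's inequality and (B.4), the probability of any decoding error is at most $C(K+1)\delta/\eta+o(\eta)=o(1)$.

*Step 6: The rule.* The quantities $\bar\mu$, $\Pi$ and $\hat\mu^{(k)}$ are nonrandom functions of earlier outcomes. The actual rule applies these functions to the observed outcomes. Embed each block in $\mathbb R^r$. For coordinate $j$ of block $k$, use
$$\sqrt N\,a_t=\begin{cases}e_j&\text{in Phase I of block }0,\\ e_j-(e_j^\top\bar\mu)\,\hat\mu^{(k-1)}/\rho_{k-1}^2&\text{in Phase I of block }k\ge1,\\ \Pi e_j&\text{in Phase II.}\end{cases}$$
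The squared norms of the Phase I corrections sum to
$$Z=\sum_{k\ge1}\sum_{\text{Phase I}}\frac{\|\bar\mu\|^2}{N\rho_{k-1}^2}.$$
Switch these corrections off permanently before the running sum would exceed $\eta^2/25$.

By (B.1), the Phase I rounds contribute a matrix within $\eta/2$ of $I$. The Phase II rounds contribute a block-diagonal matrix of norm at most $\lceil\eta N/4\rceil/N\le\eta/2$. Since $|e_j^\top\bar\mu|\le\rho_k/\sqrt{d_k}$, we also have $\|a_t\|^2\le2/N$. These bounds hold for every outcome sequence, which proves the first claim.

Run the actual and ideal experiments with the same $\mu$ and the same noise. Their outcomes agree unless the ideal experiment has a decoding error or has $Z>\eta^2/25$. By (B.6) and (B.4), $\mathbb EZ\le8\sum_k\Delta_k/\rho_k^2=o(\eta^2)$. Both events thus have probability $o(1)$.

By Step 3, the prior mixture of the actual outcome laws is within $o(1)$ of $N(0,I_n)$ in total variation. Under the null, the outcomes have exactly this law, and the regressors are functions of the outcomes. The average power of any test therefore exceeds its size by at most $o(1)$, which proves the second claim. ∎
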